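# MAP Inference Beyond the Low-Rank Rounding Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study MAP inference in binary pairwise Markov random fields with a positive semidefinite weight matrix. For weights of rank $r$, Frostig, Wang, Liang and Manning obtain the approximation ratio $2/\pi+\Theta(1/r)$ by rounding a low-rank relaxation. No comparison with the relaxed objective can give a better order. We show that a random search of size $2^t\operatorname{poly}(n)$, with a second relaxation solved midway through rounding, effectively divides the rank by $t$: the ratio becomes $2/\pi+\Omega(\min\{1,t/r\})$. In polynomial time this multiplies the advantage over $2/\pi$ by a factor of order $\log n$ whenever $r\ge\log n$. The rank can be replaced by a nuclear norm, so the bound also covers full-rank weights. With no assumption on the rank, the same algorithm attains $2/\pi+n^{-o(1)}(t/n)^{1/3}$.

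## 1 Introduction

Finding the most probable assignment of a Markov random field (MRF) is a basic task in probabilistic modeling. For binary variables and pairwise factors, this maximum *a posteriori* (MAP) problem asks for the maximum of $x^\top Ax$ over $x\in\{-1,1\}^n$. When $A\succeq0$, solving a semidefinite program (SDP) and rounding with a random hyperplane achieves a $2/\pi$ fraction of the optimum [3, 4]. Every larger constant is NP-hard to achieve [6]. What remains to be understood is the advantage over $2/\pi$, and how it depends on the model.

Frostig, Wang, Liang and Manning [1] tie this advantage to rank. They show that rounding a rank-$k$ relaxed solution retains a $2/\pi+\Theta(1/k)$ fraction of its value, and they bound the rank that the relaxation needs. The resulting guarantee, developed further in [2], is
$$
\frac2\pi+\Theta\left(\max\left\{\frac1r,\frac1{\sqrt n}\right\}\right),\qquad r\stackrel{\rm def}{=}\min_{v\in\mathbb R^n}\operatorname{rank}(A+\operatorname{diag}(v)).\tag{1}
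$$
To our knowledge these are the best published rates. The term $1/r$ matches the integrality gap of the SDP, and keeping the best of many roundings does not improve it.

We first show how to get past this limit (Section 3). We split the Gaussian vector used in rounding into two halves, reveal the first, and solve a new SDP before drawing the second. If the first half has correlation $u$ with a MAP assignment, the new SDP gains order $u^2$. For a suitably chosen relaxed solution, correlation $\sqrt{t/r}$ occurs by chance with probability about $2^{-t}$.

We then turn this analysis into an algorithm (Section 4). In time $2^t\operatorname{poly}(n)$ it replaces $1/r$ in (1) by $\min\{1,t/r\}$, and $1/\sqrt n$ by $n^{-o(1)}(t/n)^{1/3}$. Both terms improve already in polynomial time. For $t=n^{\Omega(1)}$, the second also exceeds the integrality gap $2/\pi+\tilde O(n^{-1/3})$ of [2].

## 2 Setup and background

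**Notation** The $i$th row of a matrix $X$ is $X_i$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. Entrywise products and powers are written with $\circ$. We put $\langle B,C\rangle=\operatorname{tr}(B^\top C)$, and for $B\succeq0$ we use the seminorm $\|X\|_B=\operatorname{tr}(X^\top BX)^{1/2}$. A *correlation matrix* is positive semidefinite with unit diagonal. As is customary, we treat convex programs as solved exactly and charge polynomial time for each.

**Definition 2.1.** *The* integer quadratic program *maximizes $\mathrm{IQP}(x)=x^\top Ax$ over $\{-1,1\}^n$, and $x^\star$ denotes a maximizer. The* low-rank problem *maximizes $\mathrm{LRP}_k(X)=\|X\|_A^2$ over $X\in\mathbb R^{n\times k}$ with unit rows. We write $\mathrm{sdp}(A)$ for the maximum of $\langle A,S\rangle$ over correlation matrices $S$.*

Hyperplane rounding is $\mathrm{rrd}(X)=\operatorname{sign}(Xg)$, where $g$ is a standard Gaussian vector. Our point of departure is the following result, whose proof builds on [5].

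**Theorem 2.2** ([1, Theorem 3.5])**.** *If $A\succeq0$ and $X\in\mathbb R^{n\times k}$ has unit rows, then $\mathbb E[\mathrm{IQP}(\mathrm{rrd}(X))]\ge R_k\,\mathrm{LRP}_k(X)$, where*
$$
R_k=\frac k\pi\left(\frac{\Gamma(k/2)}{\Gamma((k+1)/2)}\right)^2=\frac2\pi\left(1+\frac1{2k}+o\left(\frac1k\right)\right).
$$

From now on $A\succeq0$. To exclude trivialities, $A$ is not diagonal and has no zero row. We scale it so that $\mathrm{sdp}(A)=1$. SDP duality gives $\Lambda=\operatorname{diag}(\mu)\succeq A$ with $\sum_i\mu_i=1$, and $\mu_i\ge A_{ii}>0$. For a vector or matrix $X$ with $n$ rows, and a correlation matrix $S$, set
$$
\hat X=\Lambda^{1/2}X,\qquad \hat S=\Lambda^{1/2}S\Lambda^{1/2},\qquad \tilde A=\Lambda^{-1/2}A\Lambda^{-1/2}.
$$
Thus $0\preceq\tilde A\preceq I$ and $\operatorname{tr}\hat S=1$.

**Definition 2.3.** *The* soft rank *of $A$ is $\kappa=\max\{1,\ \min_{U\ \mathrm{diagonal}}\|\tilde A-U\|_*\}$.*

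We always have $\kappa\le\min\{2r,n\}$ (Appendix A.2). The soft rank can be far smaller than $r$, for example when the spectrum of $\tilde A$ decays quickly.

## 3 Understanding the budget-rank tradeoff

Our main result measures how much approximation ratio a computational budget can buy.

**Theorem 3.1.** *Let $A\succeq0$ and $1\le t\le n$. Algorithm 1 solves $O(2^tn^2\log^2n)$ convex programs over $n\times n$ matrices and outputs $x\in\{-1,1\}^n$ with the following guarantees.*

*(a) For an absolute constant $c>0$,*
$$
\frac{\mathbb E[\mathrm{IQP}(x)]}{\mathrm{IQP}(x^\star)}\ \ge\ \frac2\pi+c\min\left\{1,\frac t\kappa\right\}\ \ge\ \frac2\pi+\frac c2\min\left\{1,\frac tr\right\}.
$$

*(b) For every $\alpha>0$ and all $n\ge n_0(\alpha)$,*
$$
\frac{\mathbb E[\mathrm{IQP}(x)]}{\mathrm{IQP}(x^\star)}\ \ge\ \frac2\pi+n^{-\alpha}\left(\frac tn\right)^{1/3}.
$$

Polynomial time corresponds to $t=O(\log n)$. This section states the ingredients, Section 4 assembles them, and Appendix A.1 contains the remaining proofs.

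### 3.1 Repeated rounding saturates

Part (a) needs both a different benchmark and a different algorithm from Theorem 2.2. The examples showing this are due to Grothendieck [10] and, up to a choice of parameter, to Wang and Xia [9].

**Proposition 3.2.** *Fix $k\ge2$ and $\delta>0$.*

1. *Some $A\succeq0$ of rank $k$ and some feasible $X$ satisfy $\mathrm{IQP}(x^\star)\le(R_k+\delta)\,\mathrm{LRP}_k(X)$.*
2. *Some $A\succeq0$ of rank $k+1$ has a unique SDP optimum $XX^\top$, and $\mathrm{IQP}(\mathrm{rrd}(X))\le(R_k+\delta)\,\mathrm{IQP}(x^\star)$ almost surely.*

### 3.2 A second relaxation scores partial roundings

Let $p=2\Phi-1$, where $\Phi$ is the standard normal distribution function, so that $p'(v)=\sqrt{2/\pi}\,e^{-v^2/2}$. Scalar functions act on vectors entrywise. We regard $z\in\mathbb R^n$ as a half-finished rounding and give it the score
$$
J(z)\stackrel{\rm def}{=}\|p(z)\|_A^2+\mathrm{sdp}(D_zAD_z),\qquad D_z=\operatorname{diag}(p'(z)).\tag{2}
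$$
One SDP computes this score, and the score can be realized.

**Lemma 3.3.** *Let $VV^\top$ solve the SDP in (2), and let $x=\operatorname{sign}(z+Vg)$ for a standard Gaussian $g$. Then $\mathbb E[\mathrm{IQP}(x)]\ge J(z)$. In particular $J\le1$, and $J(0)=2/\pi$. Moreover, if $S$ is a correlation matrix and $Z\sim\mathcal N(0,S)$, then*
$$
\mathbb E\|p(Z)\|_A^2\ge\frac{\langle A,S\rangle}\pi+\frac{\langle A,S^{\circ3}\rangle}{24\pi},\qquad \mathbb E\,\mathrm{sdp}(D_ZAD_Z)\ge\frac1\pi.\tag{3}
$$

It remains to find $z$ with a high score. We sample it from a nearly optimal solution that is as spread out as possible. For $\rho,\eta>0$, define
$$
S=S_{\rho,\eta}\stackrel{\rm def}{=}\arg\max\left\{\log\det(\hat S+\rho I):\ S\text{ a correlation matrix},\ \langle A,S\rangle\ge1-\eta\right\},\tag{4}
$$
and factor $S=XX^\top$ with $X\in\mathbb R^{n\times n}$. Put
$$
Q=\rho\hat S(\hat S+\rho I)^{-1},\qquad\tau=\operatorname{tr}Q.
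$$
The number $\tau$ measures the mass of $\hat S$ on eigenvalues of order $\rho$ or less. We call $S$ *concentrated* if $\tau\le1/25$, and *diffuse* otherwise.

### 3.3 Concentrated solutions reward a larger budget

If $\mathrm{IQP}(x^\star)<1-\eta$, the score $J(0)=2/\pi$ already gives an advantage of order $\eta$. Otherwise $x^\star x^{\star\top}$ is feasible in (4), and optimality forces $S$ to have substantial variance in a direction close to $x^\star$.

**Theorem 3.4.** *Let $u^2=\min\{1/16,t\rho\}$ and $\eta\le u^2/400$. Suppose that $\mathrm{IQP}(x^\star)\ge1-\eta$ and that $S$ is concentrated. Then, for $Z\sim\mathcal N(0,S)$,*
$$
\Pr\left[J(Z)\ge\frac2\pi+\frac{u^2}{50}\right]\ge\left(\frac{u^2}{50}\right)^22^{-t}.
$$

### 3.4 Diffuse solutions score well on average

A solution that is diffuse at scale $1/\kappa$ gives a constant advantage.

**Theorem 3.5.** *Suppose that $S$ is diffuse, $\rho\le1/(50\kappa)$ and $\eta\le1/6400$. Then $\mathbb EJ(Z)\ge2/\pi+10^{-4}$ for $Z\sim\mathcal N(0,S)$.*

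For the bound in terms of $n$, we first remove the inefficient directions of $X$. Let $P$ be the spectral projector of $\tilde A$ for the interval $[1/2,1]$, and define
$$
\hat Y=P\hat X,\qquad\bar X_i=Y_i/|Y_i|,\qquad\bar S=\bar X\bar X^\top,\tag{5}
$$
with $\bar X_i=X_i$ when $Y_i=0$.

**Theorem 3.6.** *Fix $\alpha>0$ and let $n\ge n_0(\alpha)$. Suppose that $S$ is diffuse, $1/n\le\rho\le1$ and $\eta\le1/6400$. Then, for $Z\sim\mathcal N(0,\bar S)$,*
$$
\mathbb EJ(Z)\ge\frac2\pi-4\eta+\frac{n^{-\alpha}}{\sqrt{\rho n}}.
$$

To summarize, the concentrated case gains about $t\rho$. The diffuse case gains a constant when $\rho$ is a small multiple of $1/\kappa$, and nearly $(\rho n)^{-1/2}$ in general. The two parts of Theorem 3.1 come from two choices of $\rho$.

## 4 The algorithm and its guarantee

The algorithm tries all parameter values on a grid, so it needs no knowledge of $r$, $\kappa$ or $\alpha$.

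> 1. Solve the SDP and its dual, and scale $A$ so that $\mathrm{sdp}(A)=1$. Start a candidate list with $z=0$.
> 2. For each pair of powers of two $\rho,\eta\in[10^{-5}/n,1]$, compute $S$ and $\bar S$ from (4) and (5). Add $M=\lceil(5000n)^22^t\rceil$ independent samples from each of $\mathcal N(0,S)$ and $\mathcal N(0,\bar S)$ to the list.
> 3. Select the candidate $z$ with the largest $J(z)$, and let $VV^\top$ solve its SDP.
> 4. Output $\operatorname{sign}(z+Vg)$ for a fresh standard Gaussian $g$.
>
> **Algorithm 1:** Two-stage rounding with budget parameter $t$.

We use the following consequence of Markov's inequality. If $F\le1$, $\epsilon>0$ and $\mathbb EF\ge2/\pi+2\epsilon$, then
$$
\Pr[F\ge2/\pi+\epsilon]\ge\epsilon.\tag{6}
$$

*Proof of Theorem 3.1.* The grid has $O(\log^2n)$ pairs, which gives the stated count. Two observations apply to any pair $(\rho,\eta)$.

First, if $\mathrm{IQP}(x^\star)<1-\eta$, then the candidate $z=0$ and Lemma 3.3 give a ratio of at least $(2/\pi)(1+\eta)$.

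Second, suppose that one sample scores at least $2/\pi+\epsilon$ with probability at least $1/M$. Then some candidate does so with probability at least $1/2$. The best score is never below $2/\pi$, and $\mathrm{IQP}(x^\star)\le1$, so the ratio is at least $2/\pi+\epsilon/2$.

(a) Choose $\rho\in(\frac1{100\kappa},\frac1{50\kappa}]$ and $\eta\in(\frac{u^2}{800},\frac{u^2}{400}]$, where $u^2=\min\{1/16,t\rho\}$. Such grid points exist because
$$
u^2\ge\tfrac1{100}\min\{1,t/\kappa\}\ge\tfrac1{100n}.
$$
By the first observation we may assume $\mathrm{IQP}(x^\star)\ge1-\eta$. If $S$ is concentrated, Theorem 3.4 lets us apply the second observation with $\epsilon=u^2/50$. If $S$ is diffuse, Theorem 3.5 and (6) let us apply it with $\epsilon=5\cdot10^{-5}$. In each case the advantage is $\Omega(u^2)$.

(b) We may assume $\alpha\le1/10$. Put $\sigma=(t/n)^{1/3}$ and $\sigma'=n^{-\alpha/2}\sigma$. For large $n$, choose grid points $\rho\in[\sigma/t,2\sigma/t)$ and $\eta\in(\sigma'/20,\sigma'/10]$. Then
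$$
\rho\ge1/n,\qquad u^2\ge\sigma/16,\qquad(\rho n)^{-1/2}\ge\sigma/\sqrt2,\qquad\eta\le u^2/400.
$$
Again we may assume $\mathrm{IQP}(x^\star)\ge1-\eta$. If $S$ is concentrated, Theorem 3.4 gives an advantage of $\Omega(\sigma)$. If $S$ is diffuse, Theorem 3.6 with $\alpha/2$ gives $\mathbb EJ(Z)\ge2/\pi+\sigma'/4$, so the second observation applies with $\epsilon=\sigma'/8$ by (6). In each case the advantage is $\Omega(\sigma')$, which exceeds $n^{-\alpha}\sigma$ for large $n$. $\square$

## 5 Related work and concluding remarks

Hyperplane rounding is due to Goemans and Williamson [3], and its analysis for positive semidefinite weights to Nesterov [4]. Briët, de Oliveira Filho and Vallentin [5] found an advantage of order $1/n$. The rates in (1) combine their argument with rank bounds for SDP optima [7, 8, 1, 2]. Hildebrand [13] studies further refinements of Nesterov's constant. Wang and Xia [9] determine the exact ratio obtained by rounding local maxima of the low-rank problem. These guarantees all pass through the relaxed objective, so Proposition 3.2 limits their worst-case advantage to $O(1/r)$.

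At the other end of the budget range, rank-$r$ positive semidefinite instances can be solved exactly in time $n^{O(r)}$ [14]. SDP hierarchies likewise approximate pairwise constraint problems in time exponential in a threshold rank [15]. Theorem 3.1(a) concerns the budgets in between, where $t$ is much smaller than $r$.

Several of our ideas have precedents. Khot and Naor [11] guess a weakly correlated random vector and complete it with an SDP in order to maximize cubic forms, and [16] gives time-approximation tradeoffs for polynomials on the sphere. Weakly correlated predictions, when supplied with the input, are known to help for MAX-CUT [17]. The optimality condition for (4) is a regularized form of the Kiefer–Wolfowitz condition [12]. The proof of Theorem 3.6 adapts a Gaussian covariance to a Hessian, in the spirit of Subag [18]. It uses termwise positivity of even powers of inner products, as in the Welch bounds [21], and it iterates a matrix Khintchine inequality, following Haagerup and Pisier [19].

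Our results concern asymptotic rates. The constants are small, and we make no claim about practical performance. We do not know whether the linear dependence on $t$ in part (a) is optimal, and our proof of part (b) loses a factor $n^{o(1)}$. A natural next question is whether an advantage of $r^{-1+\delta}$, for some fixed $\delta>0$, is possible in polynomial time.

## A Appendix

### A.1 Proofs

#### A.1.1 Proof of Proposition 3.2

*Proof.* Let the rows of $X$ be the vectors of $m$ independent, uniformly random orthonormal bases of $\mathbb R^k$, together with their negatives. Then $n=2km$, $X^\top X=(n/k)I$ and $X^\top\mathbf 1=0$.

Almost surely, two further properties hold. The matrices $X_i^\top X_i$ span the symmetric matrices for large $m$. Also, by the law of large numbers, the 1-Lipschitz functions $\theta\mapsto\frac1n\sum_i|X_i\theta|$ converge uniformly on the unit sphere to $\sqrt{R_k/k}$. Hence $k|X^\top x|^2/n^2\le R_k+o(1)$ for all $x\in\{-1,1\}^n$.

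For $0\le a<1$, let $A=(kXX^\top+a\mathbf 1\mathbf 1^\top)/n^2$. The top eigenvalue of $nA$ is 1, and its eigenspace is the column space of $X$. Thus $\mathrm{sdp}(A)=\mathrm{LRP}_k(X)=1$. Every SDP optimum has the form $XWX^\top$, and the diagonal constraints force $W=I$.

Taking $a=0$ proves the first claim. For the second, take $a$ close to 1. Then $\mathrm{IQP}(x^\star)\ge\mathrm{IQP}(\mathbf 1)=a$, whereas $\mathbf 1^\top\mathrm{rrd}(X)=0$ almost surely. $\square$

#### A.1.2 Proof of Lemma 3.3

*Proof.* The constant 1 and the coordinates of a standard Gaussian $g$ are orthonormal random variables. For a square-integrable random vector $f\in\mathbb R^n$, Bessel's inequality applied to each coordinate of $A^{1/2}f$ gives
$$
\mathbb E\|f\|_A^2\ge\|\mathbb Ef\|_A^2+\|\mathbb E[fg^\top]\|_A^2.\tag{7}
$$
For $f=\operatorname{sign}(z+Vg)$ we have $\mathbb Ef=p(z)$ and $\mathbb E[fg^\top]=D_zV$. This proves the first claim, and so $J\le\mathrm{IQP}(x^\star)\le1$. The value $J(0)$ follows from $p(0)=0$ and $p'(0)^2=2/\pi$.

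If $W,W'$ are independent standard normals, independent of $Z$, then
$$
\mathbb E[p(Z_i)p(Z_j)]=\mathbb E[\operatorname{sign}(Z_i+W)\operatorname{sign}(Z_j+W')]=\tfrac2\pi\arcsin(S_{ij}/2).
$$
The Taylor coefficients of $\arcsin$ are nonnegative, so the Schur product theorem gives the first bound in (3). For the second, fix an optimum $VV^\top$ for $\mathrm{sdp}(A)$. Apply Jensen's inequality to $\|D_ZV\|_A^2$, using $\mathbb Ep'(Z_i)=1/\sqrt\pi$. $\square$

#### A.1.3 Proof of Theorem 3.4

*Proof.* **A cheap direction near $x^\star$.** Since $x^\star x^{\star\top}$ is feasible in (4), the derivative of the objective at $S$ in its direction is nonpositive. That is,
$$
\hat x^{\star\top}(\hat S+\rho I)^{-1}\hat x^\star\le\operatorname{tr}\hat S(\hat S+\rho I)^{-1}=\tau/\rho.
$$
Put $h=\hat X^\top(\hat S+\rho I)^{-1}\hat x^\star$ and $y=Xh$. Then $\hat x^\star-\hat y=\rho(\hat S+\rho I)^{-1}\hat x^\star$. Both $\hat S(\hat S+\rho I)^{-2}$ and $\rho(\hat S+\rho I)^{-2}$ are at most $(\hat S+\rho I)^{-1}$, so
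$$
|h|^2\le\frac1{25\rho},\qquad\|y-x^\star\|_\Lambda\le\frac15.\tag{8}
$$

**The score after a shift.** Let $z=X(g+\sqrt2uh)=Xg+\sqrt2uy$. The matrix $x^\star x^{\star\top}$ is feasible for the SDP in (2), so
$$
J(z)\ge\|p(z)\|_A^2+\|p'(z)\circ x^\star\|_A^2.
$$
For a standard normal $W$ we have $\mathbb Ep(W+v)=p(v/\sqrt2)$. Differentiating gives $\mathbb Ep^{(j)}(z_i)=2^{-j/2}p^{(j)}(uy_i)$. Apply (7) to both terms above and integrate by parts in $g$. The result is
$$
\mathbb EJ(z)\ge\|F(y)\|_A^2+\|G(y)\|_A^2,\tag{9}
$$
where the matrices $F(y)$ and $G(y)$ have rows
$$
F(y)_i=\left(p(uy_i),\ \frac{p'(uy_i)}{\sqrt2}X_i,\ \frac{p'(uy_i)}{\sqrt2}x_i^\star\right),\qquad G(y)_i=\frac{p''(uy_i)}2\,x_i^\star X_i.
$$

*The first term is nearly $2/\pi$.* The function $p^2+p'^2$ is even. Its derivative $2p'(v)(p(v)-vp'(v))$ is nonnegative for $v\ge0$, by concavity of $p$ there. Its values therefore lie in $[2/\pi,1]$, and so $\|F(y)\|_\Lambda^2\ge2/\pi$.

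The three blocks of $F(x^\star)$ are scalar multiples of $x^\star$, $X$ and $x^\star$, and the squares of the scalars sum to at most 1. Since $\|x^\star\|_{\Lambda-A}^2$ and $\|X\|_{\Lambda-A}^2$ are at most $\eta$, we get $\|F(x^\star)\|_{\Lambda-A}\le\sqrt\eta\le u/20$.

The curve $v\mapsto(p(v),p'(v))$ has squared speed $\frac2\pi(1+v^2)e^{-v^2}\le\frac2\pi$. By (8), $\|F(y)-F(x^\star)\|_\Lambda\le\sqrt{2/\pi}\,u/5$. Therefore
$$
\|F(y)\|_A^2=\|F(y)\|_\Lambda^2-\|F(y)\|_{\Lambda-A}^2\ge\frac2\pi-u^2\left(\frac1{20}+\frac{\sqrt{2/\pi}}5\right)^2\ge\frac2\pi-0.045u^2.
$$

*The second term is the gain.* Because $p''$ is odd and $(x_i^\star)^2=1$, the signs cancel:
$$
G(x^\star)=\tfrac12p''(u)X=-\frac{ue^{-u^2/2}}{\sqrt{2\pi}}X.
$$
Also $|p'''|\le\sqrt{2/\pi}$, so $\|G(y)-G(x^\star)\|_\Lambda\le u/(5\sqrt{2\pi})$. Using $u\le1/4$ and $\eta\le1/6400$,
$$
\|G(y)\|_A^2\ge\frac{u^2}{2\pi}\left(e^{-u^2/2}\sqrt{1-\eta}-\frac15\right)^2\ge0.09u^2.
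$$
Now (9) gives $\mathbb EJ(z)\ge2/\pi+u^2/25$.

**Removing the shift.** Let $\mathcal E=\{g:J(Xg)\ge2/\pi+u^2/50\}$. By (6), $\mathcal E$ has probability at least $u^2/50$ under $\mathcal N(\sqrt2uh,I)$. The density of this law with respect to $\mathcal N(0,I)$ has second moment $\exp(2u^2|h|^2)\le e^{2t/25}\le2^t$. Cauchy–Schwarz gives $(u^2/50)^2\le2^t\Pr_{g\sim\mathcal N(0,I)}[\mathcal E]$. $\square$

#### A.1.4 Proof of Theorem 3.5

*Proof.* We have $0\preceq Q\preceq\hat S$ and $Q\preceq\rho I$. Let $Q'=Q\circ S\circ S$. The Schur product theorem gives $0\preceq Q'\preceq\hat S\circ S\circ S$ and $Q'\preceq\rho I$. Thus $Q'-Q$ has operator norm at most $\rho$, and its diagonal is zero. For the diagonal matrix $U$ attaining the minimum in Definition 2.3,
$$
\langle A,S^{\circ3}\rangle\ge\langle\tilde A,Q'\rangle=\langle\tilde A,Q\rangle+\langle\tilde A-U,Q'-Q\rangle\ge\langle\tilde A,Q\rangle-\kappa\rho.
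$$
Moreover $\langle I-\tilde A,Q\rangle\le\langle I-\tilde A,\hat S\rangle\le\eta$. Hence $\langle A,S^{\circ3}\rangle\ge\tau-\eta-\kappa\rho\ge1/60$. By (3),
$$
\mathbb EJ(Z)\ge\frac2\pi+\frac1\pi\left(\frac1{1440}-\frac1{6400}\right)\ge\frac2\pi+10^{-4}.\qquad\square
$$

#### A.1.5 Proof of Theorem 3.6

We use the tail bound for matrix Gaussian series [20]. Let $C_j$ be fixed $d_1\times d_2$ matrices, let $\gamma_j$ be independent standard normals, and put $v^2=\max\{\|\sum_jC_jC_j^\top\|,\|\sum_jC_j^\top C_j\|\}$. Then
$$
\Pr\left[\Big\|\sum_j\gamma_jC_j\Big\|>sv\right]\le(d_1+d_2)e^{-s^2/2}.\tag{10}
$$

*Proof.* Put $\epsilon=(\rho n)^{-1/2}$ and $a=\alpha/3$. We write $\lesssim$ for inequality up to a factor $(\log n)^{O_\alpha(1)}$, and take $n$ large throughout.

**Step 1: the diffuse part.** Let $\ell_i=|Y_i|$ and $w_i=\mu_i\ell_i$. Then $\sum_iw_i\le\|Y\|_\Lambda\le1$. The projector $P$ commutes with $\tilde A$, and $I-P\preceq2(I-\tilde A)$. Consequently
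$$
\|Y\|_{\Lambda-A}^2\le\eta,\qquad\|\bar X-Y\|_\Lambda^2=\sum_i\mu_i(1-\ell_i)^2\le\|X-Y\|_\Lambda^2\le2\eta.\tag{11}
$$
The triangle inequality gives $\|\bar X\|_{\Lambda-A}\le(1+\sqrt2)\sqrt\eta$, so $\langle A,\bar S\rangle\ge1-6\eta$. It also gives $\|\bar X-X\|_\Lambda\le2\sqrt{2\eta}$.

Let $B=(I+\hat X^\top\hat X/\rho)^{-1/2}$. This is a contraction, and $\hat XB^2\hat X^\top=Q$. Define column vectors $q_i=B\bar X_i^\top$ and their Gram matrix $K_{ij}=q_i^\top q_j$. Then $|q_i|\le1$, $0\preceq K\preceq\bar S$, and
$$
\sum_i\mu_i|q_i|^2\ge\left(\sqrt\tau-2\sqrt{2\eta}\right)^2\ge\frac1{40},\qquad\sum_i\mu_i\ell_i^2q_iq_i^\top=B\hat Y^\top\hat YB\preceq\rho I.\tag{12}
$$
Next, $\hat YB^2\hat Y^\top=PQP\preceq\rho P\preceq2\rho\tilde A$. Equivalently, $(w_iw_jK_{ij})_{ij}\preceq2\rho A$. Since $\bar S^{\circ3}\succeq K^{\circ3}\succeq0$,
$$
\langle A,\bar S^{\circ3}\rangle\ge\frac1{2\rho}\sum_iw_if_i,\qquad f_i\stackrel{\rm def}{=}\sum_jw_jK_{ij}^4.
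$$
If the right side is at least $\epsilon$, then (3) proves the theorem. So assume $\sum_iw_if_i\le2\rho\epsilon$.

**Step 2: a regular set of rows.** By (12), the indices with $|q_i|^2\ge1/80$ have $\mu$-mass at least $1/80$. Discard those with $\ell_i<1/2$ and those with $\mu_i<1/(800n)$. Each kind has $\mu$-mass at most $1/800$, the first by (11). The remaining indices have $w$-mass at least $1/200$.

Now discard those with $f_i>800\rho\epsilon$, which have $w$-mass at most $1/400$. The surviving weights lie in $[1/(1600n),1]$. One dyadic class of them gives a set $G$ and a number $\nu$ with
$$
\nu\le w_i\le2\nu\quad(i\in G),\qquad\nu\gtrsim1/n,\qquad1\lesssim|G|\nu\le1.\tag{13}
$$

Let $K_G$ be the principal submatrix on $G$. For even $j$, let $\Delta_j$ and $d_j$ be the largest and the average row sum of $K_G^{\circ j}$. Both lie in $[80^{-j},n]$.

Start with $L=6$. While $\Delta_{L-2}>n^ad_{L+2}$, keep only the indices whose row sum in $K_G^{\circ(L+2)}$ is at most $2d_{L+2}$, and increase $L$ by 4. Each round keeps at least half of $G$, and the new $\Delta_{L-2}$ is at most $2n^{-a}$ times the old one. After $m=\lceil2/a\rceil$ rounds we would have $80^{-4-4m}\le2^m/n$, which fails for large $n$. So the process stops with an even $L=O_\alpha(1)$, and (13) still holds. Write
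$$
d=d_{L+2}\gtrsim1,\qquad\beta^2=n^ad\rho/\nu.
$$

Let $\lambda_j=\|K_G^{\circ j}\|$. This sequence is nonincreasing by the Schur product theorem, since $K_{ii}\le1$. From (12), the bound on $f_i$, and the stopping rule, respectively,
$$
\lambda_1\le2\rho/\nu,\qquad\lambda_4\le800\rho\epsilon/\nu\lesssim\sqrt{\rho/\nu},\qquad\lambda_{L-2}\le n^ad.
$$
The middle estimate uses $\rho\epsilon=\sqrt{\rho/n}$ and $\nu\gtrsim1/n$. It follows that
$$
\lambda_j\lambda_{j'}\lesssim\beta^2\qquad\text{whenever }j,j'\ge1\text{ and }j+j'=L+2.\tag{14}
$$
Indeed, the product is at most $\lambda_1\lambda_{L-2}$ if $\min\{j,j'\}\le3$, and at most $\lambda_4^2$ otherwise.

**Step 3: a random perturbation.** Since $K\preceq\bar S$, we can realize $Z\sim\mathcal N(0,\bar S)$ as
$$
Z_j=\frac1{\sqrt L}\sum_{l=1}^Lq_j^\top g_l+Z_j',
$$
where $g_1,\dots,g_L$ are standard Gaussian vectors, $Z'\sim\mathcal N(0,\bar S-K)$, and all are independent. Define
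$$
H=\sum_{i\in G}\Big(\prod_{l=1}^Lq_i^\top g_l\Big)q_iq_i^\top.
$$
To bound its norm, consider for $j,j'\ge1$ and $m=L+2-j-j'\ge0$ the matrices
$$
H_{j,j'}=\sum_{i\in G}\Big(\prod_{l=1}^mq_i^\top g_l\Big)q_i^{\otimes j}(q_i^{\otimes j'})^\top.
$$
For $m=0$ we have $\|H_{j,j'}\|\le\sqrt{\lambda_j\lambda_{j'}}\lesssim\beta$ by (14).

For $m\ge1$, condition on $g_1,\dots,g_{m-1}$. Then $H_{j,j'}$ is a Gaussian series in the coordinates of $g_m$. Its coefficient matrices form $H_{j,j'+1}$ when placed side by side, and $H_{j+1,j'}$ when stacked, up to permutations. By (10), with failure probability $n^{-\omega(1)}$,
$$
\|H_{j,j'}\|\le(\log n)\max\{\|H_{j,j'+1}\|,\|H_{j+1,j'}\|\}.
$$
Since $H=H_{1,1}$, a union bound gives a deterministic $\beta'\lesssim\beta$ such that the event $\mathcal E=\{\|H\|\le\beta'\}$ has probability $1-n^{-\omega(1)}$.

Integrating by parts once in each $g_l$ gives
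$$
\mathbb E\Big[p'(Z_j)\prod_{l=1}^Lq_i^\top g_l\Big]=c_LK_{ij}^L,\qquad c_L=L^{-L/2}\,2^{-(L+1)/2}\,p^{(L+1)}(0).
$$
Here $c_L\ne0$ because $L$ is even. Put
$$
s=n^{-2a}/\beta,\qquad H'=\operatorname{sign}(c_L)\,sH\,\mathbf 1_{\mathcal E},\qquad\delta_j=q_j^\top H'q_j.
$$
Then $\|H'\|\le1/2$. Negating $g_1$ negates $H'$, so $\mathbb EH'=0$.

We need a lower bound on the first-order effect of $H'$ and an upper bound on its second-order effect. All entries of $K^{\circ(L+2)}$ are nonnegative, so
$$
\mathbb E\sum_jw_jp'(Z_j)\delta_j\ \ge\ s|c_L|\sum_{i\in G}\sum_jw_jK_{ij}^{L+2}-n^{-\omega(1)}\ \gtrsim\ n^{-5a/2}\epsilon.\tag{15}
$$
The error term accounts for $\mathcal E^c$ by Cauchy–Schwarz, since $s$ and $\mathbb E\|H\|^2$ are at most polynomial in $n$. The last step uses that the double sum is at least $|G|\nu d\gtrsim d$, and that $sd=n^{-5a/2}\sqrt{d\nu/\rho}\gtrsim n^{-5a/2}\epsilon$.

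For the second-order effect,
$$
\mathbb E(q_j^\top Hq_j)^2=\sum_{i,i'\in G}K_{ii'}^LK_{ij}^2K_{i'j}^2\le\lambda_L\sum_{i\in G}K_{ij}^4.
$$
Therefore
$$
\mathbb E\sum_jw_j\delta_j^2\le s^2\lambda_L\sum_{i\in G}f_i\lesssim s^2n^ad\,\rho\epsilon/\nu=n^{-4a}\epsilon.\tag{16}
$$

**Step 4: a solution of the second SDP.** Let $W=\pi^{-1/2}Y(I+BH'B)^{1/2}$, so that $|W_j|=\pi^{-1/2}\ell_j\sqrt{1+\delta_j}$. Let $V$ have rows $W_j/|W_j|$, with arbitrary unit rows where $W_j=0$. For every outcome, $VV^\top$ is a correlation matrix. The columns of $\hat W$ lie in the range of $P$. Completing the square, with $\tilde A^+$ the pseudoinverse, gives
$$
\mathrm{sdp}(D_ZAD_Z)\ge\|D_ZV\|_A^2\ge2\sum_j\mu_jp'(Z_j)|W_j|-\operatorname{tr}(\hat W^\top\tilde A^+\hat W).\tag{17}
$$
We have $\mathbb EH'=0$, and $1/v\le1+2(1-v)$ on $[1/2,1]$. With (11), these give
$$
\mathbb E\operatorname{tr}(\hat W^\top\tilde A^+\hat W)=\frac1\pi\operatorname{tr}(\hat Y^\top\tilde A^+\hat Y)\le\frac1\pi\Big(\sum_j\mu_j\ell_j^2+2\eta\Big).
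$$
Now take expectations in (17). Use $\sqrt{1+\delta}\ge1+\delta/2-\delta^2/2$ for $\delta\ge-1$, together with $0\le p'\le1$ and $\mathbb Ep'(Z_j)=1/\sqrt\pi$. We obtain
$$
\mathbb E\,\mathrm{sdp}(D_ZAD_Z)\ge\frac1\pi\Big(1-\sum_j\mu_j(1-\ell_j)^2-2\eta\Big)+\frac1{\sqrt\pi}\,\mathbb E\sum_jw_j\big(p'(Z_j)\delta_j-\delta_j^2\big).
$$
The first term is at least $(1-4\eta)/\pi$ by (11). The second is at least $n^{-3a}\epsilon$ for large $n$, by (15) and (16). Finally, (3) gives $\mathbb E\|p(Z)\|_A^2\ge(1-6\eta)/\pi$. Adding these bounds yields $\mathbb EJ(Z)\ge2/\pi-4\eta+n^{-\alpha}\epsilon$. $\square$

### A.2 Soft rank versus rank

Taking $U=0$ in Definition 2.3 shows $\kappa\le n$. For the other bound, choose a diagonal $U$ with $\operatorname{rank}(\tilde A-U)=r$. The form $\tilde A-U$ is negative definite on the coordinates where $U_{ii}>1$, and positive definite on those where $U_{ii}<0$. Counting negative and positive eigenvalues shows that there are at most $r$ such coordinates in total.

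Clip these entries to $[0,1]$ to obtain $U'$. Then $\operatorname{rank}(\tilde A-U')\le2r$ and $\|\tilde A-U'\|\le1$, so $\|\tilde A-U'\|_*\le2r$. Since $A$ is not diagonal, $r\ge1$, and hence $\kappa\le2r$.
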